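\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,palatino}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{openproblem}{Open Problem}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\uk}{\mathbf{u}_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\title{Verifying Non-Uniformity in Zero Knowledge:\\ No Polarization Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonne, Polgar, Singh, Thyagarajan, and Yang (2026) proved that a verifier
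with a constant number of samples can be convinced, in statistical zero
knowledge, that a distribution is $\eps_2$-far from uniform rather than
$\eps_1$-close, whenever $\eps_1<\eps_2^2$. Their proof rests on the
Polarization Lemma and a repetition theorem. We give a short, self-contained
proof which uses neither: completeness and soundness both follow from one
Taylor estimate. The number of samples for error $\delta$ also drops from
$\mathrm{polylog}(1/\delta)$ to the optimal $O(\log(1/\delta))$.
\end{abstract}

\section{Introduction}

The owner of a dataset (Merlin) would like to persuade a buyer (Arthur) that
it contains more than noise, without giving the data away. In the model of
Chiesa and Gur~\cite{CG18}, the dataset is a distribution $\p$ on $k$
elements, which Merlin knows and Arthur can only sample. Certifying that $\p$
is uniform costs Arthur $\Omega(\sqrt{k})$ samples~\cite{CG18}. The main
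theorem of Canonne, Polgar, Singh, Thyagarajan, and
Yang~\cite[Theorem~4.1]{CPSTY26} says that certifying that $\p$ is \emph{far}
from uniform costs him only $O(1)$, even in zero knowledge.

Their starting point is a guessing game: Arthur shows one sample, and Merlin
says whether it came from $\p$ or from the uniform distribution. This game
leaks information, since even an honest Merlin makes mistakes, and Arthur
cannot predict where. The real work lies in making those mistakes rare while
keeping cheating hard. In~\cite{CPSTY26} this is done by the Polarization
Lemma of Sahai and Vadhan~\cite{SV03}, which composes an XOR construction, a
direct product, and a second XOR construction, with their three lengths
balanced against each other. The game is then played on the resulting
distributions, and repeated.

\begin{framed}\centering
Is there a single game which already has all the required properties?
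\end{framed}

\noindent There is: Merlin is asked to recover a secret string from noisy
parities, each of which Arthur conveys by one sample.

\subsection{Our contributions}

We reprove the theorem of~\cite{CPSTY26} over its whole range of parameters.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
For all constants $\eps_1<\eps_2^2$, being $\eps_2$-far from uniform (as
opposed to $\eps_1$-close) can be verified in one round with
$O(\log(1/\delta))$ samples, with completeness, soundness, and zero-knowledge
errors all at most $\delta$.
\end{theorem}

\paragraph{The idea.}
Arthur conveys a bit by sampling from a mixture of $\p$ and the uniform
distribution, tilted by a small amount $\eta$ towards one or the other. Such
a sample carries about $\eta^2D/2$ nats of information, where $D$ lies between
the squared distance to uniformity and the distance itself. Up to lower-order
terms, $n$ samples thus carry at least $n\eta^2\eps_2^2/2$ nats in the far
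case and at most $n\eta^2\eps_1/2$ in the close case. Arthur picks a secret
whose length lies in between. Merlin can recover it only in the far case, and
then he tells Arthur something Arthur already knows.

\paragraph{What is no longer needed.}
Written out in full, the earlier proof consists of the analysis of the
guessing game, the XOR Lemma, the Direct Product Lemma (with its Chernoff
bound), the analysis of the three-stage composition, and a repetition theorem.
None of these appears here, and no polarized pair of distributions is ever
built. We bound the moments of order $1\pm\eta$ of one likelihood ratio.
Markov's inequality turns the lower moment into completeness, and H\"older's
inequality turns the upper one into soundness.

\paragraph{What comes for free.}
In~\cite[Appendix~A]{CPSTY26} a single polarized sample already costs
$\Omega(\log^2(1/\delta))$ samples, whereas our total is $O(\log(1/\delta))$,
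which is optimal (Remark~\ref{rem:optimal}). Our bound is also polynomial in
$1/(\eps_2^2-\eps_1)$. Finally, the protocol has one round as it stands; to
get one round from the earlier proof, its sequential repetition has to be
replaced by parallel repetition.

\subsection{Definitions: distribution verification and Zero-Knowledge}

We need only the one-round, single-prover case
of~\cite[Definitions~1.3 and~1.6]{CPSTY26}.

\begin{definition}[One-round protocol]
Arthur tosses private coins, draws independent samples from $\p$, and sends a
message. Merlin, who knows $\p$ and is computationally unbounded, sends a
possibly randomized reply. Arthur then accepts or rejects. The \emph{sample
complexity} is the largest number of samples Arthur may draw.
\end{definition}

\begin{definition}[Zero-Knowledge]
Arthur's \emph{view} consists of his coins, his samples, and the two messages.
The protocol is \emph{honest-verifier statistical zero-knowledge with
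deviation $\delta$} if some simulator, with only sample access to $\p$ and
Arthur's sample complexity (up to a constant factor), has the following
property. On every yes-instance, its output is within total variation distance
$\delta$ of Arthur's view when both parties are honest.
\end{definition}

\noindent To express the deviation through a security parameter $t$, as
in~\cite{CPSTY26}, take $\delta\le 2^{-t}$.

\section{Related Work}

\emph{Verification of farness} was studied in~\cite{CPSTY26} and,
independently, by Goldreich, Herman, and Rothblum~\cite{GHR25}, who focus on
provers with few samples. Obtaining zero knowledge by asking a question whose
answer the verifier knows goes back to the Graph Non-Isomorphism protocol of
Goldreich, Micali, and Wigderson~\cite{GMW91}. Our simulator, like those
of~\cite{SV03,CPSTY26}, is of this kind.

Two works on \emph{polarization} are the closest to ours. Holenstein and
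Renner~\cite{HR05} showed that oblivious polarization is equivalent to one-way
secret-key agreement, and is possible only when $\eps_1<\eps_2^2$. Key
agreement proceeds by preprocessing, error correction, and privacy
amplification. We take from them the view of the honest prover as a receiver
and of the cheating prover as an eavesdropper. The benefit of adding noise on
purpose also appears there, and earlier in the work of Csisz\'ar and
K\"orner~\cite{CK78}. Berman, Degwekar, Rothblum, and Vasudevan~\cite{BDRV19}
explained the condition $\eps_1<\eps_2^2$ through the triangular
discrimination $D$ and inequality~\eqref{eq:sandwich} below. They used the
same tilted mixtures as we do, to reduce $D$ to the Jensen--Shannon divergence
and from there to \textsc{Entropy Difference}.

Our two error bounds are classical arguments from \emph{channel coding},
proved here from scratch. Random affine codes are due to Elias~\cite{Eli55}.
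The completeness argument is a form of Gallager's random coding
bound~\cite{Gal65}, in the regime of very noisy channels. The soundness
argument is Arimoto's strong converse~\cite{Ari73}, in the change-of-measure
form of Polyanskiy and Verd\'u~\cite{PV10}. What we add is the observation
that the decoding game is itself the desired protocol, so that privacy
amplification, entropy comparison, and repetition can all be dropped, and
that one estimate then suffices for the analysis.

\subsection{Future Directions: beyond the square}

For distributions given by circuits, Hu and Liu~\cite{HL26} recently placed
\textsc{Statistical Difference} in $\mathsf{SZK}$ for all constants
$\eps_1<\eps_2$. They reduce to \textsc{Entropy Difference}, from which there
is no sample-efficient black-box reduction
back~\cite[Corollary~4.6]{CPSTY26}. We do not address the corresponding
question for sample access.

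\begin{openproblem}
Can non-uniformity be verified in statistical zero knowledge with a constant
number of samples when $\eps_2^2\le\eps_1<\eps_2$?
\end{openproblem}

\noindent\textbf{AI Disclosure:} This note and its proofs were written by an
AI model.

\section{Preliminaries}

Let $\Delta(k)$ be the set of distributions on $[k]$, let $\uk$ be the uniform
one, and let $\dtv(\p,\q)=\frac12\sum_x|\p(x)-\q(x)|$. Given
$\p,\q\in\Delta(k)$, put
\[
  \mu=\frac{\p+\q}{2},\qquad
  f=\frac{\p-\q}{\p+\q}\in[-1,1],\qquad
  D=\E_{\mu}[f^2],
\]
with $f=0$ where $\mu=0$. Since $\E_\mu|f|=\dtv(\p,\q)$, Cauchy--Schwarz and
$f^2\le|f|$ give
\begin{equation}\label{eq:sandwich}
  \dtv(\p,\q)^2\le D\le\dtv(\p,\q).
\end{equation}

A \emph{random parity} on $\F_2^r$ is a function
$h(t)=(-1)^{\langle a,t\rangle+c}$, with $(a,c)$ uniform in
$\F_2^r\times\F_2$. For fixed $s\ne t$, the signs $h(s)$ and $h(t)$ are
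uniform and independent: their product is a uniform sign determined by $a$,
and $c$ makes $h(s)$ uniform given $a$.

\section{Verifying non-uniformity}

\begin{theorem}\label{thm:main}
Let $k\ge1$, $\delta\in(0,1]$, and $\eps_1,\eps_2\in[0,1]$ with
$\eps_1<\eps_2^2$, and write $\gamma=1-\eps_1/\eps_2^2$. Algorithm~1 is a
one-round private-coin protocol such that, for every $\p\in\Delta(k)$:
\begin{itemize}
\item (Completeness) If $\dtv(\p,\uk)\ge\eps_2$, the honest Merlin is accepted
  with probability at least $1-\delta$.
\item (Soundness) If $\dtv(\p,\uk)\le\eps_1$, every Merlin is accepted with
  probability at most $\delta$.
\end{itemize}
The protocol is honest-verifier statistical zero-knowledge with deviation
$\delta$, and has sample complexity
$O\big(\log(2/\delta)/(\gamma^4\eps_2^2)\big)$. For constant
$\eps_1,\eps_2,\delta$, it uses $O(1)$ samples and $O(\log 2k)$ bits of
communication.
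\end{theorem}

Throughout, $\q=\uk$. Let $\eta$ be the largest power of $1/2$ with
$8\eta\le\gamma$, so that $\eta\le1/8$ and $\eps_1\le(1-8\eta)\eps_2^2$. Set
\[
  n=\left\lceil\frac{4\ln(2/\delta)}{\eta^4\eps_2^2}\right\rceil
  \quad\text{and}\quad
  K=\frac{n\eta^2\eps_2^2}{2},
  \qquad\text{so that}\qquad
  e^{-\eta^2K}\le\frac{\delta^2}{4}.
\]
Let $N=2^r$ be the largest power of two not exceeding $e^{(1-4\eta)K}$.

\begin{framed}
\noindent\textbf{Algorithm 1: Recovering a secret from noisy parities}
\begin{enumerate}
\item \textbf{Arthur} picks a uniform secret $s\in\F_2^r$. Independently for
  $i=1,\dots,n$, he picks a random parity $h_i$, and draws $x_i$ from $\p$
  with probability $\frac{1+\eta h_i(s)}{2}$ and from $\q$ otherwise. He sends
  all the pairs $(h_i,x_i)$.
\item \textbf{Merlin} replies with a guess $\hat s$. If honest, he picks a
  $t\in\F_2^r$ maximizing
  \[
    L_t=\prod_{i=1}^n\big(1+\eta\,h_i(t)f(x_i)\big)>0 .
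  \]
\item \textbf{Arthur} accepts if and only if $\hat s=s$.
\end{enumerate}
\end{framed}

Fix any strategy for Merlin. We compare the protocol with a \emph{null
experiment}, written $\Pr_0$ and $\E_0$, whose only difference is that the
$x_i$ are drawn i.i.d.\ from $\mu$, independently of $s$ and of the parities.
In the real protocol, given $s$ and the parities, the $x_i$ are independent
with laws $\mu(x)\big(1+\eta h_i(s)f(x)\big)$. Hence, for every function $F$
of the secret and the two messages,
\begin{equation}\label{eq:density}
  \E[F]=\E_0[L_s\,F].
\end{equation}
The analysis rests on the following estimate.

\begin{lemma}\label{lem:moment}
For $\lambda=\pm\eta$, we have
$\E_0\big[L_s^{1+\lambda}\big]\le
\exp\big((\lambda+3\eta^2)\cdot n\eta^2D/2\big)$.
\end{lemma}

\begin{proof}
Let $g(z)=(1+z)^{1+\lambda}$. For $|z|\le\eta$, the second derivative
$g''(z)=\lambda(1+\lambda)(1+z)^{\lambda-1}$ is at most
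\[
  \eta\,\frac{1+\eta}{1-\eta}\le\eta(1+3\eta)
  \quad\text{if }\lambda=\eta,
  \qquad\quad
  -\eta\,\frac{1-\eta}{(1+\eta)^2}\le-\eta(1-3\eta)
  \quad\text{if }\lambda=-\eta .
\]
In both cases, Taylor's theorem gives
$g(z)\le1+(1+\lambda)z+(\lambda+3\eta^2)z^2/2$. In the null experiment, the
variables $z_i=\eta h_i(s)f(x_i)\in[-\eta,\eta]$ are independent, with mean
$0$ and second moment $\eta^2D$. Therefore
\[
  \E_0\big[L_s^{1+\lambda}\big]=\prod_{i=1}^n\E_0[g(z_i)]
  \le\big(1+(\lambda+3\eta^2)\eta^2D/2\big)^n,
\]
and we conclude by $1+y\le e^y$.
\end{proof}

\begin{claim}[Completeness]\label{clm:complete}
If $D\ge\eps_2^2$, the honest Merlin has $\Pr[\hat s\ne s]\le\delta$.
\end{claim}

\begin{proof}
In the real protocol, condition on $s$ and on all the pairs $(h_i(s),x_i)$.
This fixes $L_s$. For each $t\ne s$, the signs $h_1(t),\dots,h_n(t)$ are still
independent and uniform, because $x_i$ depends on $h_i$ only through $h_i(s)$.
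So $L_t$ has conditional mean $1$, and by Markov's inequality $L_t\ge L_s$ has
conditional probability at most $1/L_s$. By a union bound, Merlin errs with
conditional probability at most $\min(1,N/L_s)\le(N/L_s)^\eta$. Now average
using~\eqref{eq:density}, and apply Lemma~\ref{lem:moment} with
$\lambda=-\eta$ and $n\eta^2D/2\ge K$:
\[
  \Pr[\hat s\ne s]
  \le N^\eta\,\E_0\big[L_s^{1-\eta}\big]
  \le e^{\eta(1-4\eta)K}\,e^{-\eta(1-3\eta)K}
  =e^{-\eta^2K}\le\delta. \qedhere
\]
\end{proof}

\begin{claim}[Soundness]\label{clm:sound}
If $D\le\eps_1$, every Merlin has $\Pr[\hat s=s]\le\delta$.
\end{claim}

\begin{proof}
In the null experiment Arthur's message is independent of $s$, so
$\Pr_0[\hat s=s]\le1/N$. By~\eqref{eq:density} and H\"older's inequality,
\[
  \Pr[\hat s=s]^{1+\eta}
  =\big(\E_0[L_s\mathbf 1_{\hat s=s}]\big)^{1+\eta}
  \le N^{-\eta}\,\E_0\big[L_s^{1+\eta}\big].
\]
Apply Lemma~\ref{lem:moment} with $\lambda=\eta$ and
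$n\eta^2D/2\le(1-8\eta)K$. Since $(1+3\eta)(1-8\eta)\le1-5\eta$ and
$N\ge\frac12e^{(1-4\eta)K}$, we get
\[
  \Pr[\hat s=s]^2\le\Pr[\hat s=s]^{1+\eta}
  \le2e^{-\eta(1-4\eta)K}\,e^{\eta(1-5\eta)K}
  =2e^{-\eta^2K}\le\delta^2. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:sandwich}, the two claims give completeness and soundness.

The simulator runs Step~1 exactly as Arthur does, and records $s$ as Merlin's
reply. With the same coins and samples, its output differs from the real view
only when $\hat s\ne s$. On a yes-instance this has probability at most
$\delta$, by Claim~\ref{clm:complete}.

Arthur and the simulator each draw at most $n$ samples, which is the stated
bound because $\eta>\gamma/16$. The two messages have
$n(r+1+\lceil\log_2k\rceil)+r$ bits in total, where
$r=O(\log(2/\delta)/\gamma^2)$.
\end{proof}

\subsection{Consequences and optimality of Theorem~\ref{thm:main}}

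The proof used nothing about $\q$ except that Arthur can sample it and Merlin
knows it. It therefore also gives the non-identity and one-prover farness
results of~\cite[Section~4.2]{CPSTY26}.

\begin{corollary}[Verifying non-identity and one-prover farness]
Theorem~\ref{thm:main} remains true with $\uk$ replaced by any
$\q\in\Delta(k)$ which Merlin knows, and which Arthur and the simulator can
sample.
\end{corollary}

\begin{remark}[The dependence on $\delta$]\label{rem:optimal}
The sample bound in~\cite[Theorem~4.1]{CPSTY26} is a power of
$\log(1/\delta)$, with an exponent depending on the constants
$\eps_1,\eps_2$. Ours has exponent $1$, and no protocol does better. Indeed,
fix $\eps_2<\theta<1$, and let $\p$ be $(1-\theta)\uk$ plus a point mass of
weight $\theta$. For large $k$, this $\p$ is $\eps_2$-far from uniform. Take
any protocol with $n$ samples and errors at most $\delta$, and let $M$ be the
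honest strategy for $\p$. When his samples come from $\uk$, Arthur rejects $M$
with probability at least $1-\delta$. Since
$\p^{\otimes n}\ge(1-\theta)^n\uk^{\otimes n}$ pointwise, completeness forces
$\delta\ge(1-\theta)^n(1-\delta)$. Hence $n=\Omega(\log(1/\delta))$ for
$\delta\le1/3$.
\end{remark}

\end{document}
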